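# Limits of verified eigenvalue computations using interval Hankel matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contour integral methods verify $m=LM$ eigenvalues of a Hermitian pencil by enclosing $2M$ complex moments of size $L\times L$ and solving an interval eigenproblem for two block Hankel matrices. The last step treats repeated entries as independent. We determine how much this can widen the enclosure of a simple eigenvalue, relative to the best enclosure that the same moment intervals allow, when the intervals have a common small radius. For an eigenvalue at a fixed relative distance from the ends of the search interval, the worst-case factor has exact order $M^{1/8}$ if $L=1$. If $L\ge2$ and the input matrix is also worst-case, the factor is of order between $M/\log M$ and $M$ for real data, and is $(3.2099\ldots)^{M+O(\log M)}$ for complex data. When the enclosures need not be short compared with the eigenvalue gaps, it is NP-hard to come within a factor $2^{M^c}$ of the best enclosure, for any fixed $c$ and even for $L=1$.

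## 1. Introduction

We study how sharply the eigenvalues $\lambda_1\le\dots\le\lambda_m$ of

$$Ax_j=\lambda_jBx_j \tag{1}$$

in an interval $\Omega$ can be enclosed from interval data on complex moments. Here $A$ and $B$ are Hermitian, $B$ is positive semidefinite, the pencil is regular, and $m$ is known. After a shift and a scaling, $\Omega=[-1,1]$. We assume that $\pm1$ are not eigenvalues.

Imakura, Morikuni, and Takayasu [8] verify these eigenvalues by the block Sakurai–Sugiura method. They write $m=LM$, choose an input matrix $V$ with $L$ columns, enclose $2M$ moments, and pass two interval block Hankel matrices to a general verification routine. Their Rayleigh–Ritz variant [9] halves the number of quadrature points and ends with the same step. The routine does not know that its $2M^2$ input blocks are copies of only $2M$ moments. We ask how much any replacement for this step can gain, and at what cost.

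Earlier work falls into two groups. The first concerns sensitivity. Gautschi [5] analyzed the map from scalar moments to Gauss rules. Beckermann, Golub, and Labahn [1] gave first-order formulas and estimates for scalar Hankel pencils in Euclidean norms. Rump [11] showed that Hankel structure has little effect on the normwise eigenvalue condition numbers of a single matrix. Interval enclosures lead instead to $\ell^1$ norms of polynomial coefficients.

The second group concerns exact ranges. Markov's monotonicity theorem [3, Chapter XV] reduces the scalar problem to two point problems when all eigenvalues are positive. Poljak and Rohn [10] proved that detecting a singular member of a general interval matrix is NP-hard; see also [7].

In this study, we bound the limiting ratio $\omega_k$ between the best entrywise enclosure of a simple eigenvalue $\lambda_k$ and its best enclosure from the moment intervals, as their common radius tends to zero. Put $d=1-|\lambda_k|$ and $\delta=e^{2G/\pi}$, where $G$ is Catalan's constant, so that $\delta^2=3.2099\ldots$. Up to absolute constants, the results are as follows.

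| Case | Upper bound on $\omega_k$ | Attained by an example |
|---|---|---|
| $L=1$ | $\Phi(M,d):=\min\{M^{1/8}/d,\ M^{1/4}/d^{1/2},\ M^{1/2}\}$ | $\Phi(M,d)$ |
| $L\ge2$, real $A,B,V$ | $M/d$ | $M/\log M$ |
| $L\ge2$, complex data | $M\delta^{2M}/d$ | $\delta^{2M}$ |

For $L=1$ the ratio does not depend on $V$, whereas the examples for $L\ge2$ use specially chosen $V$. We also prove that the best enclosure at a given radius is NP-hard to approximate, already for $L=1$. To our knowledge, these orders and this hardness result are new. They concern methods that use only the moment intervals.

The exponent $1/8$ has the same origin as the maximum-norm growth of the Lax–Wendroff scheme, which is known from the work of Thomée [13] and Hedstrom [6] on powers of a fixed function. We use the standard tools of that subject, but need a two-sided estimate that is uniform over all polynomials with zeros in $[-1,1]$. The constant $\delta$ comes from Boyd's inequality [2] and its extremal polynomials.

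We write $[f]_p$ for the $p$th coefficient of an algebraic or trigonometric polynomial $f$, and $\bar f$ for the polynomial with conjugated coefficients. The norms $\|f\|_1$ and $\|f\|_2$ are those of the coefficient vector, and $\|f\|_\infty$ is the maximum modulus on the unit circle. The symbols $\lesssim$, $\gtrsim$, and $\asymp$ hide absolute constants. Throughout, $M\ge2$.

Section 2 defines the two enclosures, and Section 3 bounds their ratio. Section 4 proves hardness. Section 5 gives the extremal examples, and Section 6 concludes.

## 2. Interval Hankel pencil of the block Sakurai–Sugiura method

Take the eigenvectors in (1) to be $B$-orthonormal. The method applies the trapezoidal rule to

$$\frac1{2\pi\mathrm i}\oint_{|z|=1}z^pV^{\mathsf H}B(zB-A)^{-1}BV\,dz$$

and encloses the part of the result that comes from $\Omega$. By [8, Section 3], this part is

$$\mu_p=C^{\mathsf H}\Lambda^pC,\qquad p=0,\dots,2M-1. \tag{2}$$

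Here $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_m)$, and the $j$th row of $C$ is $c_j=\alpha_j^{1/2}x_j^{\mathsf H}BV$, with a quadrature factor $\alpha_j>0$. Every $m\times L$ matrix $C$ arises from some $V$, namely $V=\sum_j\alpha_j^{-1/2}x_jc_j$. With $K=[C,\Lambda C,\dots,\Lambda^{M-1}C]$, the block Hankel matrices are

$$H=(\mu_{i+j})_{i,j=0}^{M-1}=K^{\mathsf H}K,\qquad H^<=(\mu_{i+j+1})_{i,j=0}^{M-1}=K^{\mathsf H}\Lambda K.$$

As the method requires, $K$ is assumed nonsingular.

The *moment box* of radius $\varepsilon$ consists of the sequences $(\mu_p+e_p)$ in which each $e_p$ is Hermitian, is real for real data, and has entries of modulus at most $\varepsilon$. We impose the following condition, which holds for small $\varepsilon$.

**(A)** For every member of the box, $H$ is positive definite and the eigenvalues of $zH-H^<$ lie in $(-1,1)$.

By Appendix A, every member then has the form (2) for some problem (1). Hence nothing is lost by writing the midpoint in that form. Moreover, a rigorous method that sees only the box must return a superset of the interval

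$$\mathcal M_k=\{\text{the }k\text{th smallest eigenvalue of the Hankel pencil of a member of the box}\}.$$

A general verification routine must cover all pencils $z(H+E)-(H^<+E^<)$ in which the entries of $E$ and $E^<$ have modulus at most $\varepsilon$. Let $\lambda_k$ be simple, and put

$$y_j=K^{-1}\boldsymbol e_j,\qquad r_j=\varepsilon\|y_j\|_1^2,\qquad \sigma_k=\sum_{j\ne k}\frac{r_j+r_k}{|\lambda_j-\lambda_k|},$$

where $\boldsymbol e_j$ is the $j$th standard basis vector.

**Lemma 2.1.** *If $\sigma_k\le1/16$, each such pencil has exactly one eigenvalue $\tilde\lambda$ in the disk $|z-\lambda_k|\le4r_k$. It lies in the interior, and*

$$\bigl|\tilde\lambda-\lambda_k-y_k^{\mathsf H}(E^<-\lambda_kE)y_k\bigr|\le20\sigma_kr_k.$$

*Proof.* Up to sign, congruence by $K^{-1}$ turns the pencil into $\Lambda-zI+F(z)$, where $F_{ij}(z)=y_i^{\mathsf H}(E^<-zE)y_j$. On the disk we have $|z|\le\frac32$ and $|F_{ij}|\le\frac52\sqrt{r_ir_j}$. We also have $|\lambda_j-z|\ge\frac34|\lambda_j-\lambda_k|$ for $j\ne k$.

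The submatrix without row and column $k$ is therefore invertible, by a Neumann series with ratio at most $\frac52\cdot\frac43\sigma_k<\frac14$. Its Schur complement differs from $\lambda_k-z+F_{kk}(z)$ by at most $\frac{25}4\cdot\frac43\cdot\frac43\sigma_kr_k\le12\sigma_kr_k$. In addition,

$$|F_{kk}(z)-F_{kk}(\lambda_k)|\le4r_k^2\le8\sigma_kr_k,\qquad |F_{kk}(\lambda_k)|\le2r_k.$$

Since $2+20\sigma_k<4$, Rouché's theorem gives the assertion. ∎

Let $\mathcal E_k$ be the set of these eigenvalues $\tilde\lambda$. It is the best entrywise enclosure, and a particular routine may return a larger one. The linear term in Lemma 2.1 has maximum modulus $\varepsilon\kappa_k^{\rm ent}$, where

$$\kappa_k^{\rm ent}=(1+|\lambda_k|)\|y_k\|_1^2.$$

For members of the moment box, $\tilde\lambda$ is the $k$th smallest eigenvalue, by continuity. Regard the $M$ blocks of $y_k$ as the coefficients of a vector polynomial $q=(q_1,\dots,q_L)^{\mathsf T}$. This is the unique vector polynomial of degree less than $M$ with

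$$c_kq(\lambda_k)=1,\qquad c_jq(\lambda_j)=0\quad(j\ne k). \tag{3}$$

For Hankel perturbations, the linear term becomes

$$\sum_p\sum_{i,j=1}^L(e_p)_{ij}\,[(z-\lambda_k)\bar q_iq_j]_p. \tag{4}$$

For $L=1$ this is the classical formula [1, 5]. The coefficients in (4) form a Hermitian matrix for each $p$, so Hermitian $e_p$ can align all phases. The maximum modulus of (4) is thus $\varepsilon\kappa_k^{\rm mom}$, where

$$\kappa_k^{\rm mom}=\sum_{i,j=1}^L\|(z-\lambda_k)\bar q_iq_j\|_1.$$

Define $\omega_k=\kappa_k^{\rm ent}/\kappa_k^{\rm mom}\ge1$, and let $\operatorname{rad}$ denote half the diameter of a set. Since $r_k\le\varepsilon\kappa_k^{\rm ent}$, we have proved the following.

**Theorem 2.2.** *Assume (A), and let $\lambda_k$ be simple with $\sigma_k\le1/16$. Then $\operatorname{rad}\mathcal E_k$ and $\operatorname{rad}\mathcal M_k$ differ from $\varepsilon\kappa_k^{\rm ent}$ and $\varepsilon\kappa_k^{\rm mom}$, respectively, by at most $20\sigma_kr_k$. Their ratio tends to $\omega_k$ as $\varepsilon\to0$, and it is within a factor $3$ of $\omega_k$ whenever $\sigma_k\le1/(40\omega_k)$.*

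## 3. Upper bound of the overestimation

For $L=1$, condition (3) gives

$$\omega_k=\frac{(1+|\lambda_k|)\|q\|_1^2}{\|(z-\lambda_k)q^2\|_1},\qquad q(z)=\prod_{j\ne k}(z-\lambda_j). \tag{5}$$

We determine both norms up to absolute constants.

Let $q$ be any real polynomial of degree $n\ge1$ with zeros $x_1,\dots,x_n\in[-1,1]$. Choose $z_0=e^{\mathrm i\theta_0}$, $0\le\theta_0\le\pi$, with $|q(z_0)|=\|q\|_\infty$. Define

$$D_j=|z_0-x_j|^2,\quad b_j=\frac{2x_j}{D_j},\quad \beta=\sum_jb_j,\quad S=\sum_jb_j^2,\quad a=\sum_j\frac{1-x_j^2}{D_j}\,b_j,$$

$$T=\frac1{1+|\beta|+\sqrt S},\qquad w=\frac{T}{\sin\theta_0+\sqrt T},\qquad \tau=1+|a|Tw.$$

Note that $w\le\sqrt T\le1$. The number $w$ is the angular width of the peak of $|q|$, and $\tau$ measures how far the phase of $q$ is from linear across that peak.

**Lemma 3.1.** *For every $\lambda\in[-1,1]$,*

$$\|(z-\lambda)q\|_1\asymp h\sqrt\tau\,\|q\|_\infty,\qquad h=|z_0-\lambda|+\sqrt T.$$

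*Proof.* Normalize $\|q\|_\infty=1$ and put $f=(z-\lambda)q$. Reflection in the imaginary axis lets us assume $\cos\theta_0\ge0$. For $z=e^{\mathrm i\theta}$ with $0<\theta<\pi$, set $t=\cos\theta-\cos\theta_0$ and $s=|t|/T$. Then

$$|z-x_j|^2=D_j(1-b_jt),\qquad |q(z)|^2=\prod_j(1-b_jt). \tag{6}$$

The product is largest at $t=0$, so $\beta t\ge0$ for all these $t$.

*Decay.* For $u\le1$ we have $1-u\le\exp(-u-\frac14\min\{u^2,|u|\})$. Also,

$$\sum_j\min\{b_j^2t^2,|b_jt|\}\ge\frac{St^2}{\max\{1,\sqrt S|t|\}}\ge\sqrt S|t|-1.$$

As $|t|\le2$, it follows that $|q|^2\lesssim e^{-s/4}$. The same bound holds if one factor in (6) is omitted, because that factor either is at least $1$ or was bounded by a number not less than $e^{-5/4}$. Thus

$$U|q|\lesssim e^{-s/8},\qquad U:=\max\{1,\ \max_j(1-b_jt)^{-1/2}\}. \tag{7}$$

*Logarithmic derivative.* We have

$$\frac z{z-x}=\frac12+\frac{1-x^2}{2|z-x|^2}-\mathrm i\,\frac{x\sin\theta}{|z-x|^2}.$$

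Summing over the zeros and expanding $(1-b_jt)^{-1}$ gives, with a real constant $\nu$,

$$\operatorname{Re}\frac{zq'}q=\nu+\frac{at}2+\chi,\qquad \chi=\frac{t^2}2\sum_jb_j^2\,\frac{1-x_j^2}{|z-x_j|^2}, \tag{8}$$

$$\operatorname{Im}\frac{zq'}q=-\frac{\sin\theta}2\Bigl(\beta+\sum_j\frac{b_j^2t}{1-b_jt}\Bigr). \tag{9}$$

If $|x_j|\le\frac12$, then $D_j\ge\frac14$. Otherwise $D_j\ge1/|b_j|\ge T$. In both cases $D_j\ge T/4$. Together with $1-x_j^2\le2|z-x_j|$ and $St^2\le s^2$, this yields

$$0\le\chi\le2s^2U/w. \tag{10}$$

Next, $\sin\theta\le|z-x_j|$ and $D_j\le|z-x_j|^2+2|t|$ imply

$$\frac{\sin^2\theta}{1-b_jt}\le\sin^2\theta+2|t|\le\sin^2\theta_0+4|t|\le4(1+s)\frac{T^2}{w^2}.$$

Since $|\beta|\le1/T$ and $S|t|\le s/T$, the modulus of (9) is $\lesssim(1+s)^{3/2}U/w$. Finally, $|z-\lambda|\lesssim h\sqrt{1+s}$ and $h\ge w$. Combining these bounds with (7), (8), and (10), we obtain

$$|f|\lesssim he^{-s/16},\qquad |zf'-\nu f|\lesssim\frac\tau w\,he^{-s/16}. \tag{11}$$

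*Upper bound.* We have $|t|\asymp(\theta+\theta_0)|\theta-\theta_0|$. If $|\theta-\theta_0|\ge w$, then $\theta+\theta_0\ge\max\{\sin\theta_0,w\}\gtrsim T/w$, and so $s\gtrsim|\theta-\theta_0|/w$. Therefore $\int_0^\pi e^{-s/8}d\theta\lesssim w$.

Put $\rho=\tau/w\ge1$. The Cauchy–Schwarz inequality, Parseval's identity, and (11) give

$$\|f\|_1^2\le\sum_p\frac1{\rho^2+(p-\nu)^2}\;\sum_p\bigl(\rho^2+(p-\nu)^2\bigr)[f]_p^2\lesssim\frac1\rho\,\rho^2h^2w=h^2\tau.$$

*Lower bound.* Let $I$ be the interval of $\theta$ on which $-T/2\le t\le-T/4$. There $\sin^2\theta\asymp\sin^2\theta_0+T$. Hence $\sin\theta\asymp T/w$ on $I$, and $|I|\asymp w$.

On $I$ we have $|b_jt|\le\frac12$, so $U\le\sqrt2$ and $|q|^2\ge e^{-\beta t-St^2}\gtrsim1$. We also have $|z-\lambda|\ge\sin\theta\gtrsim\sqrt T$ and $|z_0-\lambda|^2\le|z-\lambda|^2+T$, so $|z-\lambda|\gtrsim h$. It follows that $|f|\gtrsim h$ on $I$. In particular $\|f\|_1\gtrsim h$, which settles the case $a=0$.

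Let $a\ne0$, and let $\varphi$ be a continuous argument of $f$ on $I$. By (8) and (10),

$$|\varphi'-\nu-at/2|\lesssim1/w.$$

For every $p$ we can therefore write $p\theta-\varphi=\Psi+\psi$, where $\Psi''=\frac12a\sin\theta$ and $\int_I|\psi'|\lesssim1$. Van der Corput's lemma [12, Chapter VIII, §1] states that, for smooth $g$ and smooth real $\Psi$,

$$\Bigl|\int_Ie^{\mathrm i\Psi}g\Bigr|\lesssim\bigl(\min_I|\Psi''|\bigr)^{-1/2}\Bigl(\max_I|g|+\int_I|g'|\Bigr).$$

Taking $g=e^{\mathrm i\psi}$, we find

$$hw\lesssim\int_I|f|\,d\theta=\sum_p[f]_p\int_Ie^{\mathrm i(p\theta-\varphi)}d\theta\lesssim\|f\|_1\Bigl(\frac{w}{|a|T}\Bigr)^{1/2}.$$

Thus $\|f\|_1\gtrsim h(|a|Tw)^{1/2}$. Together with $\|f\|_1\gtrsim h$, this completes the proof. ∎

Replacing $q$ by $q^2$ doubles $\beta$, $S$, and $a$, and changes $T$, $w$, $\tau$, and $h$ by bounded factors. Apply the lemma to $q$ with $\lambda=0$ and to $q^2$ with $\lambda=\lambda_k$. Then (5) becomes

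$$\omega_k\asymp\frac{\sqrt\tau}{|z_0-\lambda_k|+\sqrt T}. \tag{12}$$

This gives the order of the overestimation for each individual spectrum.

**Theorem 3.2.** *If $L=1$ and $d=1-|\lambda_k|$, then $\omega_k\lesssim\Phi(M,d)$.*

*Proof.* Here $n=M-1$, and we may again assume $\cos\theta_0\ge0$. The identity $(1-x_j^2)/D_j=1+b_j(\cos\theta_0-x_j)$ gives

$$a=\beta+\sum_j(\cos\theta_0-x_j)b_j^2. \tag{13}$$

Since $|\cos\theta_0-x_j|\le\sqrt{D_j}$, $D_j|b_j|\le2$, and $w\le\sqrt T$, we obtain

$$\tau\le2+\sqrt2\,T^{3/2}\sum_j|b_j|^{3/2}.$$

Hölder's inequality bounds the sum by $n^{1/4}S^{3/4}\le n^{1/4}T^{-3/2}$. Hence $\tau\lesssim n^{1/4}$.

For a second bound, note that $\beta\le0$, because $t$ takes negative values. Also, $|b_j|\le1$ whenever $x_j<0$. Thus $\sum_j|b_j|\le2n$ and $T\ge1/(4n)$. The Cauchy–Schwarz inequality now bounds the sum by $\sqrt{2nS}\le\sqrt{2n}/T$, so $\tau\lesssim\sqrt{nT}$. By (12),

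$$\omega_k\lesssim\frac{\min\{n^{1/8},(nT)^{1/4}\}}{d+\sqrt T}.$$

Bounding the denominator below by $d$, by $d^{1/2}T^{1/4}$, and by $\sqrt T$ gives the three terms of $\Phi$. ∎

For $L\ge2$, the components of $q$ need not have real zeros, and the bounds change.

**Theorem 3.3.** *Let $L$ be arbitrary, let $\lambda_k$ be simple, and put $d=1-|\lambda_k|$. Then $\omega_k\le2M/d$ for real data, and $\omega_k\le2M\delta^{2M-2}/d$ for complex data.*

*Proof.* Since $\|(z-\lambda_k)f\|_1\ge d\|f\|_1$ for every $f$, and $\|q_i\|_1\le\sqrt M\|q_i\|_2$, we have

$$\omega_k\le\frac{2M}d\cdot\frac{(\sum_i\|q_i\|_2)^2}{\sum_{i,j}\|\bar q_iq_j\|_\infty}.$$

For real data, put $F=\sum_j|q_j|$ on the unit circle, and integrate with respect to normalized arc length. Then $\|q_i\|_2^2\le\|q_iF\|_\infty\int|q_i|/F$. These integrals sum to $1$, so the Cauchy–Schwarz inequality gives

$$\Bigl(\sum_i\|q_i\|_2\Bigr)^2\le\sum_i\|q_iF\|_\infty\le\sum_{i,j}\|q_iq_j\|_\infty.$$

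For complex data we use Boyd's theorem [2]: all complex polynomials $f,g$ satisfy $\|f\|_\infty\|g\|_\infty\le\delta^{\deg(fg)}\|fg\|_\infty$. It gives $\|q_i\|_2\|q_j\|_2\le\delta^{2M-2}\|\bar q_iq_j\|_\infty$ for all $i,j$. ∎

The truncation bound in [8] contributes a radius proportional to $R^p$ to the $p$th moment, for some $R>1$. Our upper bounds on the limiting ratio also hold for radii $\varepsilon(\varrho_0+\varrho_1R^p)$ with $\varrho_0,\varrho_1\ge0$. Indeed, both first-order radii are linear in the moment radii, and the weight $R^p$ amounts to replacing $q(z)$ by $q(Rz)$ and $\lambda_k$ by $\lambda_k/R$.

## 4. Computational complexity

When $\sigma_k\le1/(40\omega_k)$, the possible gain is easy to realize. The interval $\lambda_k\pm(\varepsilon\kappa_k^{\rm mom}+20\sigma_kr_k)$ is determined by the eigenpairs of the midpoint pencil. It contains $\mathcal M_k$ and is at most three times as long.

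Markov's case is also easy. If $L=1$ and all eigenvalues are positive throughout the box, the coefficients in (4) alternate in sign. The two vertices $e_p=\pm(-1)^p\varepsilon$ then give the end points of every $\mathcal M_k$. In [8], however, the moments are centered at the midpoint of $\Omega$, so eigenvalues of both signs occur.

**Theorem 4.1.** *Let $L=1$. The input consists of an index $k$ and a moment box satisfying (A), given by rational midpoints and one rational radius, all in binary.*

1. *It is NP-hard to decide whether $0\in\mathcal M_k$.*
2. *For every fixed $c>0$, it is NP-hard to compute an interval that contains $\mathcal M_k$ and is at most $2^{M^c}$ times as long.*

*Proof.* We reduce from the NP-complete problem of deciding whether a graph on $N\ge2$ vertices has a cut with at least $\ell$ edges, where $1\le\ell\le N^2$ [4]. Let $Q$ be the graph Laplacian. By convexity, the maximum of $v^{\mathsf T}Qv$ over $[-1,1]^N$ is four times the maximum cut.

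We construct a box in which $N$ moments act on one eigenvalue through the quadratic form $Q$. The other moments in $H^<$ will be pushed to known end points.

*Encoding the graph.* Put $a_i=i+2Ni^2$ for $i=1,\dots,N$. This is a standard Sidon set: $a_i+a_l$ determines $i+l$ and $i^2+l^2$, and hence $\{i,l\}$. Set

$$J=2a_N+2,\qquad M=2J+1,\qquad k=J+1,\qquad p_i=4J-1-2a_i,\qquad P=\{p_1,\dots,p_N\}.$$

Let $x_j=j/(2J)$ for $j=\pm1,\dots,\pm J$, and let $q=\prod_j(z-x_j)$. The polynomials $q$ and $q^2$ are even, and none of their even-indexed coefficients up to the leading one vanishes. Synthetic division gives

$$\Bigl[\frac{q^2}{z-x_j}\Bigr]_{p_i}=\sum_{p>p_i}[q^2]_p\,x_j^{\,p-p_i-1}=h_i(x_j^2),$$

where $h_i$ is monic of degree $a_i$.

The products $h_ih_l$ with $i\le l$ have distinct degrees less than $J$. Their value vectors at $x_1^2,\dots,x_J^2$ are therefore linearly independent, and we can compute rational $\beta_j$ with

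$$\sum_{j=1}^J\beta_jh_i(x_j^2)h_l(x_j^2)=Q_{il}\qquad\text{for all }i,l.$$

For $j>0$, put $\gamma_j=|\beta_j|+1$ and $\gamma_{-j}=-\beta_j-\gamma_j$. Each $\gamma_j$ has the sign of $x_j$, and summation over both signs of $j$ gives

$$-\sum_j\gamma_j\Bigl(\sum_ih_i(x_j^2)v_i\Bigr)^2=v^{\mathsf T}Qv. \tag{14}$$

*Breaking the symmetry.* We choose $u=\sum_{l=0}^{J-1}u_lz^{2J-1-2l}$ so that, for odd $p$ with $1\le p\le4J-1$,

$$[qu]_p=0\iff p\in P. \tag{15}$$

Since $q$ is monic, $u_0,\dots,u_{J-2}$ can be chosen in turn to make $[qu]_{4J-1-2l}$ equal to $0$ for $l\in\{a_1,\dots,a_N\}$ and to $1$ for every other $l\le J-2$. Each of the remaining $J+1$ odd coefficients is a nonconstant affine function of $u_{J-1}$. Some $u_{J-1}\in\{0,\dots,J+1\}$ makes all of them nonzero.

All numbers so far have polynomial binary length. In the rest of this proof, the constants in $O(\cdot)$ are at most $2^{\operatorname{poly}(N)}$ and do not depend on the parameters $t$ and $W$ below. This holds because we only form sums and products of polynomially many such numbers and invert small perturbations of nonsingular rational matrices of polynomial length. Every smallness requirement on $t$ is therefore met by a choice $t=2^{-\operatorname{poly}(N)}$.

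Set

$$\varepsilon=t^3,\qquad \hat x_j=x_j-t^2\frac{u(x_j)}{q'(x_j)},\qquad \hat q=\prod_j(z-\hat x_j),\qquad f=\hat q^{\,2}.$$

Lagrange interpolation gives $\hat q=q+t^2u+O(t^4)$, so $f=q^2+2t^2qu+O(t^4)$. By (15), for $0\le p\le4J$,

$$[f]_p=O(t^4)\quad(p\in P),\qquad 1/[f]_p=O(t^{-2})\quad(p\notin P). \tag{16}$$

*The box.* Let $\mu_p^\circ$ be the moments of the positive measure with mass $1$ at $0$ and mass $1/(\gamma_j\hat x_j\hat q'(\hat x_j)^2)$ at each $\hat x_j$. The box consists of the sequences with $|\mu_0-\mu_0^\circ|\le\varepsilon$ and $\mu_{p+1}=\mu_{p+1}^\circ+\xi_p$, where

$$\xi_{p_i}=\varepsilon v_i,\qquad \xi_p=-\operatorname{sign}([f]_p)\,\eta_p\quad(p\notin P,\ p<4J),\qquad \xi_{4J}=-\eta_{4J}-(4\ell-2)\varepsilon^2.$$

Here $v_i\in[-1,1]$ and $\eta_p\in[0,2\varepsilon]$, so every moment interval has radius $\varepsilon$. The eigenvalues for $\mu^\circ$ are $0$ and the $\hat x_j$. Hence (A) holds for small $t$.

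*The sign of $\lambda_k$.* In the basis formed by the coefficient vectors of $\hat q$ and the $\hat q/(z-\hat x_j)$, the quadratic form $H^<$ has the matrix

$$\begin{bmatrix}\sum_p[f]_p\xi_p&g^{\mathsf T}\\ g&\operatorname{diag}(1/\gamma_j)+O(\varepsilon)\end{bmatrix},\qquad g_j=\sum_p\Bigl[\frac f{z-\hat x_j}\Bigr]_p\xi_p.$$

The lower right block has $J$ positive and $J$ negative eigenvalues. Since $H$ is positive definite, Sylvester's law of inertia shows that $\lambda_{k-1}<0<\lambda_{k+1}$ throughout the box. It also shows that $\lambda_k$ has the sign of the Schur complement

$$\Sigma=\sum_p[f]_p\xi_p-\sum_j\gamma_jg_j^2+O(\varepsilon^3).$$

Now $g_j=\varepsilon\sum_ih_i(x_j^2)v_i+O(t^2\varepsilon)+O(\sum_p\eta_p)$, and $f$ is monic. By (14) and (16),

$$\Sigma=\varepsilon^2\bigl(v^{\mathsf T}Qv-4\ell+2+O(t)\bigr)-\sum_{p\notin P}\bigl(|[f]_p|+O(t^3)\bigr)\eta_p.$$

Choose $t$ so that the $O(t)$ term has modulus at most $1$ and every coefficient in the last sum is positive. The latter is possible by (16).

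If every cut has fewer than $\ell$ edges, then $\lambda_k<0$ throughout the box. If some cut has at least $\ell$ edges, its sign vector $v$ together with $\eta=0$ gives $\lambda_k>0$, whereas $v=0$ and $\eta=0$ give $\lambda_k<0$. This proves the first assertion.

*Amplification.* The positive eigenvalue just obtained is a nonzero root of a rational polynomial of polynomial length. It is thus at least some $\Delta=2^{-\operatorname{poly}(N)}$ that can be fixed in advance.

Prepend to the box two intervals of radius $\varepsilon$ with midpoints $W^2$ and $0$. The new Hankel matrices have order $M+1$, and their trailing principal submatrices are $H$ and $H^<$. After congruence by $\operatorname{diag}(1/W,I)$, they equal

$$(1\oplus H)+O(1/W)\qquad\text{and}\qquad(0\oplus H^<)+O(1/W).$$

By the min–max principle, the new box satisfies (A) for large $W$. Its $(k+1)$st eigenvalue is $\max\{\lambda_k,0\}+O(1/W)$, uniformly over the box.

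We can therefore choose $W$ of polynomial length so that the range of this eigenvalue has length at least $\Delta/2$ if the required cut exists, and less than $2^{-(M+1)^c}\Delta/2$ otherwise. An enclosure within the stated factor distinguishes the two cases. ∎

In the first construction, $H^<$ is singular exactly when $\Sigma=0$. Hence it is also NP-hard to decide whether an interval Hankel matrix with equal radii contains a singular Hankel matrix. Reversing the rows gives the same statement for Toeplitz matrices. The reduction uses numbers with polynomially many digits, and we make no claim about fixed precision.

## 5. Extremal examples

Three constructions complement the bounds of Section 3.

**Theorem 5.1.**

1. *For every $M\ge2$ and $0<d\le1$, there is a problem with $L=1$ and an eigenvalue $\lambda_k=1-d$ such that $\omega_k\gtrsim\Phi(M,d)$.*
2. *Let $L\ge2$, let (1) be any problem whose $m=LM$ eigenvalues in $\Omega$ are simple, and fix $k$. The supremum of $\omega_k$ over complex $V$ with $K$ nonsingular is at least $\frac12\delta^{2M-2}$.*
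3. *If, in addition, $A$ and $B$ are real, the supremum over real $V$ is $\gtrsim M/\log M$.*

Put $n=M-1$. Since $\omega_k\ge1$, we may assume that $M$ is large in parts 1 and 3.

**A single input vector.** For an integer $1\le\ell\le n/2$, take

$$q=(z-x)^\ell(z+1)^{n-\ell},\qquad \frac{2x}{(1-x)^2}=\frac{n-\ell}{2\ell},\qquad 0<x<1.$$

At $z_0=1$, each zero $-1$ has $b_j=-\frac12$, so $\beta=0$. The factorization (6) gives $|q(z)/q(1)|^2\le e^{-\beta t}=1$. Thus $z_0=1$ is indeed a maximum point.

We have $x\ge3-2\sqrt2$, and consequently

$$1-x\asymp\sqrt{\ell/n},\qquad S\asymp n^2/\ell,\qquad T\asymp\sqrt\ell/n,\qquad w=\sqrt T.$$

By (13), $a\gtrsim n^{3/2}\ell^{-1/2}$, so $\tau\gtrsim\ell^{1/4}$. For $\lambda_k=1-d$, the estimate (12) shows that the quotient in (5) is

$$\gtrsim\frac{\ell^{1/8}}{d+\ell^{1/4}n^{-1/2}}.$$

Choose $\ell$ as follows.

- If $d\ge n^{-1/4}$, take $\ell\asymp n$. This gives $n^{1/8}/d$.
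- If $n^{-1/2}\le d\le n^{-1/4}$, take $\ell\asymp d^4n^2$. This gives $n^{1/4}/d^{1/2}$.
- If $d\le n^{-1/2}$, take $\ell=1$. This gives $n^{1/2}$.

The quotient is continuous in the zeros, so we may move them to distinct points of $(-1,1)\setminus\{\lambda_k\}$. Taking $A=\Lambda$ and $B=I$ proves part 1.

Clusters are not needed for the order $M^{1/8}$. Take $M$ equispaced eigenvalues from $-\frac12$ to $b$, and let $k=1$. At $z_0=1$, the number $\beta$ is negative for $b=0$ and positive for $b=\frac12$, so it vanishes for some $b$ in between. For this $b$ we have $S\asymp M$, and $a\ge S/2$ by (13). Hence $\omega_1\asymp M^{1/8}$.

**A complex input matrix.** We first show that, for $L\ge2$, every nonzero polynomial $u$ of degree less than $M$ gives

$$\sup_V\omega_k\ge\frac{\|u\|_1^2}{\|\bar uu\|_1}, \tag{17}$$

and that real $V$ suffice when the pencil and $u$ are real.

Divide the eigenvalues into $L$ groups of size $M$, with $\lambda_k$ in the first group. Let $v$ be the monic polynomial whose zeros are the other members of that group. For $\eta>0$, set

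$$c_j=(-u(\lambda_j),\ \eta v(\lambda_j),\ 0,\dots,0)$$

on the second group, and set $c_j=\boldsymbol e_i^{\mathsf T}$ on the $i$th group for $i\ne2$.

Suppose that a vector polynomial $p$ of degree less than $M$ satisfies $c_jp(\lambda_j)=0$ for all $j$. Its components, taken in order, each vanish at $M$ points, so $p=0$. Thus $K$ is nonsingular. By (3), $q$ is a multiple of $(\eta v,u,0,\dots,0)^{\mathsf T}$. Letting $\eta\to0$ and using $\|(z-\lambda_k)f\|_1\le(1+|\lambda_k|)\|f\|_1$ proves (17).

Now let $u$ be the monic polynomial whose zeros are the $n$ zeros of $z^{2n}+1$ in the upper half-plane. Then $\bar uu=z^{2n}+1$, so $\|\bar uu\|_1=2$. The midpoint rule overestimates the integral of a concave function, and hence

$$\log\|u\|_1\ge\log|u(-\mathrm i)|\ge\frac n\pi\int_{-\pi/2}^{\pi/2}\log\Bigl(2\cos\frac\theta2\Bigr)d\theta=\frac{2Gn}\pi.$$

Part 2 follows from (17).

**A real input matrix.** We add nearly disjoint bumps with random signs. The signs spread the coefficients of the sum, but they almost disappear from its square.

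Let $J$ be a large even integer, and put $s=\lceil2J^2\log J\rceil$ and $\theta_j=(2j-1)\pi/(2J)$. For signs $\epsilon_j=\pm1$, define

$$\phi(\theta)=\cos^{2s}\frac\theta2,\qquad g(\theta)=\sum_{j=1}^J\epsilon_j\bigl(\phi(\theta-\theta_j)+\phi(\theta+\theta_j)\bigr).$$

The coefficients $[\phi]_p=4^{-s}\binom{2s}{s+p}$ form a probability distribution with mass $\frac12$ on odd $p$. The coefficients $[g]_p=2[\phi]_p\sum_j\epsilon_j\cos p\theta_j$ are real. For odd $p$ we have $\sum_j\cos^2p\theta_j=J/2$. By Khintchine's inequality, some choice of signs therefore gives $\|g\|_1\gtrsim\sqrt J$.

To bound $g^2$, note that $\cos^{4s}(\pi/4J)\le e^{-s/J^2}\le J^{-2}$. The sum of the $2J$ squared bumps is a translate of $\sum_{j=0}^{2J-1}\phi(\theta-j\pi/J)^2$. This function has nonnegative coefficients, so its norm $\|\cdot\|_1$ is its value at $0$, which is at most $2$. A product of bumps with distinct centers $\alpha,\alpha'$ equals

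$$\Bigl(\tfrac12\cos\tfrac{\alpha-\alpha'}2+\tfrac12\cos\bigl(\theta-\tfrac{\alpha+\alpha'}2\bigr)\Bigr)^{2s}.$$

By submultiplicativity, its norm is at most $\cos^{4s}(\pi/4J)\le J^{-2}$. There are fewer than $4J^2$ such products, so $\|g^2\|_1\le6$.

Finally, truncate $g$ to the frequencies $|p|\le n_0:=\lceil\sqrt{2s\log J}\rceil$. By Hoeffding's inequality, the discarded part has norm at most $2J\cdot2e^{-n_0^2/s}\le4/J$. Since $\|g\|_1\le2J$, the norm of the square changes by at most $16$. Multiplication by $z^{n_0}$ gives a real polynomial $u$ with

$$\deg u\lesssim J\log J,\qquad \|u\|_1^2\gtrsim J,\qquad \|u^2\|_1\le22.$$

Choosing $J\asymp M/\log M$ with $\deg u<M$ and applying (17) proves part 3. ∎

## 6. Conclusions

We determined how far the last step of the verification methods in [8, 9] can be improved, given moment intervals of a common small radius. For one input vector and an eigenvalue away from the end points, using the Hankel structure gains at most a constant times $M^{1/8}$, and this order is attained. For block input, the worst-case gain is linear in $M$ up to a logarithm for real data, and exponential for complex data. A first-order formula realizes the gain when the enclosures are sufficiently short compared with the gaps. Without that condition, no polynomial-time method can guarantee even an exponential approximation factor unless P = NP.

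Three questions remain open: the logarithmic gap in the real block case, the typical ratio for random $V$ with $L\ge2$, and the complexity of enclosing the two extreme eigenvalues, which our reduction does not cover.

## Appendix A. Realization of moments

Let $\mu_0,\dots,\mu_{2M-1}$ be Hermitian, with $H$ positive definite and the eigenvalues of $zH-H^<$ in $(-1,1)$. Simultaneous diagonalization gives $H=K^{\mathsf H}K$ and $H^<=K^{\mathsf H}\Lambda K$, with $K$ nonsingular and $\Lambda$ real diagonal.

Write $K=[K_0,\dots,K_{M-1}]$ in block columns. For $i\le M-2$, block column $i$ of $H^<$ equals block column $i+1$ of $H$, so $\Lambda K_i=K_{i+1}$. Hence (2) holds with $C=K_0$. The sequence therefore comes from the problem $A=\Lambda$, $B=I$ with a suitable $V$. Any eigenvalues outside $\Omega$ may be appended.
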